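# How well can LSQR iterates solve trust-region and regularised least-squares problems?

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how accurately trust-region and norm-regularised linear least-squares problems can be solved by combining $s$ points of the polygonal path through the unregularised LSQR iterates. We assume exact arithmetic and take the worst case over all data. For trust-region problems with optimal relative residual at most $\delta$, the worst squared relative residual is exactly $\delta$ at the Steihaug–Toint point and $\frac34\delta^{4/3}+\frac14\delta^2$ for $s=1$. For each $s\ge2$ it is asymptotic to $\delta^2\ln(1/\delta)/(2s-2)$ as $\delta\to0$. Thus no fixed number of points, even if chosen with hindsight, guarantees a constant multiple of the optimal residual. By contrast, the path always comes within the sharp factor $5/4$ of any attainable pair of solution and residual norms. For positive combinations of $\|Ax-b\|^q$ and $\|x\|^p$ with $1\le q\le2\le p$, the worst relative excess in the objective is asymptotic to an explicit constant times $s^{-2}$.

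**Keywords** Linear least-squares · Regularisation · Trust-region · LSQR · Lower bounds

**Mathematics Subject Classification** 65F10 · 65F22 · 65K05 · 90C25

## 1 Introduction

### 1.1 Motivation

For $A\in\mathbb R^{m\times n}$ and nonzero $b\in\mathbb R^m$, write $r(x)=b-Ax$, and measure vectors in the Euclidean norm. Cartis, Gould and Toint [5] balance $\|r(x)\|$ against $\|x\|$ by minimizing over the subspaces of the Golub–Kahan bi-diagonalisation. In general, the basis must then be stored, or regenerated in a second pass. The iterates of unregularised LSQR [17] need neither, so it is natural to ask how much can be achieved with them alone.

For a trust-region constraint, the advice in [5] is to stop where the path through these iterates leaves the region. This is the Steihaug–Toint point $x^{\rm ST}$ [13, 19, 20]. The supporting theorem, due to Yuan [21] (see also [7, Theorem 7.5.9]), compares it with a solution $x_*$:

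$$\|r(x^{\rm ST})\|^2\le\tfrac12\big(\|b\|^2+\|r(x_*)\|^2\big).\tag{1.1}$$

The right-hand side is never below $\frac12\|b\|^2$. The bound therefore says little when, for instance, a Gauss–Newton step could nearly solve its linearized equations. No counterpart for penalised problems is given in [5].

The regularising effect of the iterates is classical [15]. More recently, Hucker, Reiß and Stark [11] have bounded the statistical prediction risk along the interpolated path by that of ridge regression, with a factor that depends on the spectrum. Their work builds on a comparison for gradient flow [2]. Our concern is with the optimization problems themselves, and with sharp bounds that hold for every spectrum.

### 1.2 The problem

We study the trust-region problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \|r(x)\|\quad\text{subject to}\quad\|x\|\le\Delta\tag{1.2}$$

and the regularised problem

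$$\underset{x\in\mathbb R^n}{\text{minimize}}\ F(x)=\frac1q\|r(x)\|^q+\frac\sigma p\|x\|^p,\qquad 1\le q\le2\le p,\tag{1.3}$$

where $\Delta,\sigma>0$. The cases $q=1,2$ are those treated in [5], and $(p,q)=(2,1)$ is Nesterov's model [16].

The *LSQR path* joins consecutive iterates for minimizing $\|r(x)\|$, from $0$ to $A^+b$. Let $\Sigma_s$ be the set of all linear combinations of $s$ points of this path. For $0<\delta<1$, define

$$R_s(\delta)=\sup\ \inf_{x\in\Sigma_s,\ \|x\|\le\Delta}\frac{\|r(x)\|}{\|b\|},\qquad C_s(p,q)=\sup\ \inf_{x\in\Sigma_s}\frac{F(x)}{\min F}.$$

The first supremum is over all problems (1.2) with optimal residual at most $\delta\|b\|$. The second is over all $A$, $b$ and $\sigma$. Dimensions and condition numbers are unrestricted. Since the points and their coefficients are arbitrary, a lower bound applies to every rule for choosing them.

Our main results, Theorems 3.5 and 4.5, are

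$$R_s(\delta)^2\sim\frac{\delta^2\ln(1/\delta)}{2(s-1)}\quad(s\ge2,\ \delta\to0),\qquad C_s(p,q)-1\sim\frac{\Gamma(p,q)}{s^2}\quad(s\to\infty),$$

where

$$\Gamma(p,q)=\frac{pq}{6(p-q)}\operatorname{arcosh}^2\sqrt{p/q}\quad(p>q),\qquad\Gamma(2,2)=\frac13.\tag{1.4}$$

The software in [5] also retains a small number $t$ of right Golub–Kahan vectors. Let $\Sigma_{s,t}$ consist of the linear combinations of $s$ path points and any $t$ such vectors. Both asymptotic formulae remain true with $\Sigma_{s,t}$ in place of $\Sigma_s$, for every $t$ that is independent of the data. We also find the best possible form of (1.1), and the exact values of $R_1(\delta)$ and $C_1(p,2)$.

### 1.3 Organisation

Section 2 turns points of the path into piecewise linear functions and constructs our examples. Problems (1.2) and (1.3) are treated in Sects. 3 and 4. Section 5 discusses the scope of the results.

## 2 Describing the LSQR path

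We scale so that $\|b\|=1$. We also assume $A^Tb\ne0$, since otherwise $0$ solves both problems. Integrals without limits are over $[0,1]$, the norm of a function is its $L^2(0,1)$ norm, and $y_+=\max(y,0)$.

### 2.1 Path characteristics

The LSQR iterate $x_k$ minimizes $\|r(x)\|$ over $\mathcal K_k=\operatorname{span}\{(A^TA)^iA^Tb:0\le i<k\}$. Put

$$r_k=r(x_k),\qquad g_k=A^Tr_k,\qquad u_k=\|r_k\|^2,$$

and let $K$ be the first index with $g_K=0$. Then $1=u_0>\dots>u_K\ge0$. The vectors $g_0,\dots,g_{K-1}$ form an orthogonal basis of $\mathcal K=\mathcal K_K$, and are multiples of the right Golub–Kahan vectors.

The space $\mathcal K$ contains $A^Tb$ and is invariant under $A^TA$. Orthogonal projection onto it therefore increases neither $\|x\|$ nor $\|r(x)\|$, and we may work in $\mathcal K$.

We call the intervals $(u_{j+1},u_j)$ *cells*. We write the path as $x[a]$, $u_K\le a\le1$, where $x[u_j]=x_j$ and $x[\cdot]$ is affine on each cell. Let $\mu$ be the measure with mass $\|g_j\|^{-2}$ at $u_j$ for $0\le j<K$.

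For $x\in\mathcal K$, let $\zeta_x$ be the continuous function that vanishes on $[0,u_K]$, is affine on each cell, and satisfies $\zeta_x(u_j)=g_j^Tx$. Every choice of values at $u_0,\dots,u_{K-1}$ corresponds to exactly one $x$. We call $h_x=1-\zeta_x'$ the *profile* of $x$. This construction is a form of the classical correspondence between Jacobi matrices and strings carrying point masses [12].

**Lemma 2.1** *For $x,y\in\mathcal K$ and $a\in[u_K,1]$,*

$$x^Ty=\int\zeta_x\zeta_y\,d\mu,\qquad r(x)^Tr(y)=\int h_xh_y,\qquad\zeta_{x[a]}(u_j)=(u_j-a)_+.$$

*Proof* The first identity is an expansion in the basis $g_j$.

Since $r_j\perp A\mathcal K_j$, we have $r_i^Tr_j=u_{\max(i,j)}$. Hence $r_K$ and the vectors $d_j=r_j-r_{j+1}$, $j<K$, are mutually orthogonal, with $\|d_j\|^2=u_j-u_{j+1}$. Their sum is $b$, and the $d_j$ form a basis of $A\mathcal K$. As $d_j^TAx=\zeta_x(u_j)-\zeta_x(u_{j+1})$, the coefficient of $d_j$ in $r(x)$ is the value of $h_x$ on $(u_{j+1},u_j)$. The coefficient of $r_K$ is one. This gives the second identity.

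Finally, $g_j^Tx_k=r_j^T(r_0-r_k)=(u_j-u_k)_+$, and both sides of the third identity are affine in $a$ on each cell. □

By an *$s$-spline* we mean a function $\zeta(u)=\sum_{i=1}^sc_i(u-a_i)_+$ with all $a_i\in[u_K,1]$. The associated vector $x=\sum c_ix[a_i]$ lies in $\Sigma_s$. By Lemma 2.1, $\zeta_x$ interpolates $\zeta$ at the $u_j$, so $h_x$ is obtained by averaging $1-\zeta'$ over each cell. Thus

$$\|x\|^2=\int\zeta^2d\mu,\qquad\|r(x)\|^2\le\int(1-\zeta')^2.\tag{2.1}$$

In particular $\|r(x[a])\|^2\le a$, and $\|x[a]\|$ decreases as $a$ increases.

Now let $z\in\mathcal K$ satisfy $\|r(z)\|\le\delta$. Then $u_K\le\delta^2$, and the Cauchy–Schwarz inequality gives $\zeta_z(u)=u-\int_0^uh_z\ge u-\delta\sqrt u$. Hence

$$\|z\|^2\ge\int(u-\delta\sqrt u)_+^2\,d\mu(u).\tag{2.2}$$

### 2.2 Solution characteristics

For $\lambda>0$, let $x(\lambda)=(A^TA+\lambda I)^{-1}A^Tb$. We set $h_x(1+)=0$.

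**Lemma 2.2** *A vector $x\in\mathcal K$ equals $x(\lambda)$ if and only if*

$$\lambda\,\zeta_x(u_j)\,\mu(\{u_j\})=h_x(u_j-)-h_x(u_j+),\qquad0\le j<K.\tag{2.3}$$

*In this case $h_x$ is non-increasing with values in $[0,1]$, and $\lambda\|x\|^2=\int h_x(1-h_x)$.*

*Proof* The vector $x(\lambda)$ is the unique minimizer of

$$\|r(x)\|^2+\lambda\|x\|^2=1-2\zeta_x(1)+\int(\zeta_x')^2+\lambda\int\zeta_x^2\,d\mu.$$

Differentiation with respect to $\zeta_x(u_j)$ gives (2.3). Replacing these values by their moduli does not increase the right-hand side, so $\zeta_x\ge0$. By (2.3), $h_x$ is non-negative and non-increasing on $(u_K,1)$. It is at most one on the leftmost cell because $\zeta_x(u_{K-1})\ge0$. The last claim follows from $\lambda\|x\|^2=r(x)^T(b-r(x))$ and Lemma 2.1. □

### 2.3 Two families of examples

Conjugate-gradient convergence curves can be prescribed [14]. We need a simple explicit case.

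**Lemma 2.3** *Given $\mu_1,\dots,\mu_K>0$, let*

$$A=\sqrt K\begin{pmatrix}1&&&\\-1&1&&\\&\ddots&\ddots&\\&&-1&1\end{pmatrix}\operatorname{diag}(\mu_i^{-1/2}),\qquad b=\frac1{\sqrt K}\begin{pmatrix}1\\\vdots\\1\end{pmatrix}.\tag{2.4}$$

*Then $u_k=1-k/K$, and $\mu$ has mass $\mu_i$ at $i/K$.*

*Proof* The vector $A^Tb$ is a multiple of the coordinate vector $e_K$, and $A^TA$ is unreduced tridiagonal. So $\mathcal K_k$ is spanned by the last $k$ coordinate vectors, and $A$ maps it onto itself. Hence $r_k$ is $b$ with its last $k$ entries set to zero, and $g_k=\mu_{K-k}^{-1/2}e_{K-k}$ for $k<K$. □

In the first family, one mass dominates.

**Lemma 2.4** *Let $0<\delta<\sqrt w\le1$. For each $K$ there are data (2.4) and a vector $z$ such that $\|r(z)\|=\delta$ and $\|z\|\to w-\delta\sqrt w$ as $K\to\infty$. Moreover, for every $x\in\Sigma_1$ there are $c\in[0,2]$ and $a\in[0,1]$ with*

$$\|x\|\ge c(w-a)_+,\qquad\|r(x)\|^2\ge a+(1-c)^2(1-a)-1/K.\tag{2.5}$$

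*If $x$ is on the path, we may take $c=1$.*

*Proof* Put mass $1$ at $w_K=\lceil Kw\rceil/K$ and mass $K^{-2}$ at each other point $i/K$. Let $z$ have profile $\delta/\sqrt{w_K}$ on $(0,w_K)$ and zero elsewhere. Then $\|r(z)\|=\delta$ and $\|z\|^2=(w_K-\delta\sqrt{w_K})^2+O(1/K)$.

If $x=cx[a]$, then $\|x\|\ge|c|(w_K-a)_+$. Outside one cell, $h_x$ equals $1$ to the left of $a$ and $1-c$ to the right. This gives (2.5) when $c\in[0,2]$. For other $c$ it gives $\|r(x)\|^2\ge1-1/K$, so (2.5) holds with $c$ replaced by $0$. □

In the second family, we prescribe the profile of the solution.

**Lemma 2.5** *Let $H:[0,1]\to(0,1)$ be continuous and strictly decreasing, and let $H_K$ be obtained by averaging $H$ over each interval $((i-1)/K,i/K)$. There are data (2.4) for which $x(1)$ has profile $H_K$. For these data, each $x\in\Sigma_{s,t}$ satisfies*

$$h_x=1-\sum_{i=1}^sc_i\mathbf 1_{(a_i,1]}\quad\text{outside a set }Z\text{ of length at most }(s+2t)/K,\tag{2.6}$$

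*for some real $c_i$ and $0\le a_1\le\dots\le a_s\le1$.*

*Proof* At each $i/K$, $1\le i\le K$, the function $u-\int_0^uH_K$ and the downward jump of $H_K$ are both positive. So (2.3) with $\lambda=1$ defines positive masses, and Lemmas 2.2 and 2.3 give the first claim.

Averaging changes each $\mathbf 1_{(a_i,1]}$ on at most one cell. For a Golub–Kahan vector $v$, the function $\zeta_v$ is nonzero at only one $u_j$, so adding a multiple of $v$ changes the profile on at most two cells. This proves (2.6). □

## 3 Approximating the trust-region solution

In this section $x_*\in\mathcal K$ solves (1.2), and $\|r(x_*)\|\le\delta<1$.

### 3.1 The Steihaug–Toint point

We have $x^{\rm ST}=x[a]$ for the least $a$ with $\|x[a]\|\le\Delta$. The arithmetic mean in (1.1) can be replaced by the geometric mean, and by nothing smaller.

**Theorem 3.1** *For every problem (1.2),*

$$\|r(x^{\rm ST})\|^2\le\|b\|\,\|r(x_*)\|.$$

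*For each $\delta\in(0,1)$, the supremum of $\|r(x^{\rm ST})\|^2/\|b\|^2$ over problems with $\|r(x_*)\|\le\delta\|b\|$ equals $\delta$.*

*Proof* On $[0,1]$ we have $u-\delta\le u-\delta\sqrt u$. By (2.1) and (2.2), $\|x[\delta]\|\le\|x_*\|\le\Delta$. Hence $x^{\rm ST}=x[a]$ with $a\le\delta$, and $\|r(x^{\rm ST})\|^2\le\delta$. Taking $\delta=\|r(x_*)\|$ gives the inequality.

Conversely, use Lemma 2.4 with $w=1$ and $\Delta=\|z\|$. For a feasible path point, (2.5) gives $1-a\le1-\delta+o(1)$ as $K\to\infty$. Its squared residual is therefore at least $\delta-o(1)$. □

### 3.2 One rescaled point

Scaling a point of the path improves the exponent.

**Theorem 3.2** *For $0<\delta<1$, $\;R_1(\delta)^2=\frac34\delta^{4/3}+\frac14\delta^2$.*

*Proof* Put $w=\delta^{2/3}$, $c=1-w/2$ and $a=w^2/(2-w)$. Then $4c(1-c)a=\delta^2$ and $\delta^2\le a\le1$. The arithmetic–geometric mean inequality gives $(1-c)u+ca\ge\delta\sqrt u$, that is, $c(u-a)\le u-\delta\sqrt u$. By (2.1) and (2.2), $cx[a]$ is feasible, with squared residual at most

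$$1-c(2-c)(1-a)=1-(1-w)(1+w/2)^2=\tfrac34w^2+\tfrac14w^3.$$

Conversely, use Lemma 2.4 with this $w$ and $\Delta=\|z\|\to w(1-w)$. For any feasible $x\in\Sigma_1$, the numbers in (2.5) satisfy

$$c(1-a)\le c(1-w)+c(w-a)_+\le(1-w)(c+w)+o(1).$$

Since $(2-c)(c+w)\le(1+w/2)^2$, we obtain $\|r(x)\|^2\ge1-(1-w)(1+w/2)^2-o(1)$, uniformly in $x$. □

### 3.3 Two or more points

Let $s\ge2$, and write

$$\ell=\ln(1/\delta),\qquad L=\frac{\ell}{2(s-1)}.$$

Our example spreads the optimal residual evenly over many scales. Each constant piece of a profile can capture only a bounded number of them.

**Lemma 3.3** *For all sufficiently small $\delta$, and all $s\ge2$ and $t\ge0$, there is a problem (1.2) with $\|b\|=1$ and $\|r(x_*)\|\le\delta$ for which every feasible $x\in\Sigma_{s,t}$ has*

$$\|r(x)\|^2\ge(1-o(1))L\delta^2.$$

*Here $o(1)\to0$ as $\delta\to0$, uniformly in $s$ and $t$.*

*Proof* Let

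$$H(u)=\frac\kappa2\left[(u+\delta^2\ell^2)^{-1/2}-(u+1/\ell)^{-1/2}\right],$$

where $\kappa>0$ is chosen so that $\|H\|=\delta$. The two terms in brackets have squared norms $\ln(1+\delta^{-2}\ell^{-2})\sim2\ell$ and $\ln(1+\ell)$. Hence

$$\kappa^2\sim2\delta^2/\ell,\qquad H(0)\le\frac{\kappa}{2\delta\ell}=O(\ell^{-3/2}).\tag{3.1}$$

For small $\delta$, the function $H$ is strictly decreasing with values in $(0,1)$. We have $H(u)\le\kappa/(2\sqrt u)$ and $\int_0^\infty H\le\kappa\ell^{-1/2}$. So every set $S$ of length $|S|$ satisfies

$$\int_SH\le\kappa\min\big(|S|^{1/2},\ell^{-1/2}\big).\tag{3.2}$$

Apply Lemma 2.5 with $K$ so large that $\|H_K\|^2\ge(1-1/\ell)\delta^2$ and $(s+2t)/K\le\min(\frac14,\kappa^2/\ell)$. With $\Delta=\|x(1)\|$, the solution of (1.2) is $x_*=x(1)$, and its residual $r_*$ has norm $\|H_K\|\le\delta$. Since $A^Tr_*=x_*$, every feasible $x$ satisfies $r_*^T(r(x)-r_*)=x_*^T(x_*-x)\ge0$. As $h_x$ is constant on cells, this gives

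$$\int h_xH=\int h_xH_K\ge(1-1/\ell)\delta^2.\tag{3.3}$$

Now let $x\in\Sigma_{s,t}$ be feasible and put $\rho=\|r(x)\|=\|h_x\|$. We may assume $\rho^2\le\ell\delta^2$. In the notation of (2.6), with $a_{s+1}=1$, set

$$S_0=[0,a_1]\setminus Z,\qquad S_i=(a_i,a_{i+1}]\setminus Z\quad(1\le i\le s).$$

On $S_0$ we have $h_x=1$, so $|S_0|\le\rho^2$. By (3.1), $\int_{S_0}h_xH\le H(0)\rho^2=o(\delta^2)$. On each other $S_i$ the profile is constant. Thus (3.3) and the Cauchy–Schwarz inequality give

$$(1-o(1))\delta^2\le\rho\left[\sum_{i=1}^s\frac{(\int_{S_i}H)^2}{|S_i|}+\int_ZH^2\right]^{1/2},\tag{3.4}$$

where sets of length zero are omitted.

By (3.2), each term with $i<s$ is at most $\kappa^2$. If $a_s\le\frac12$, then $|S_s|\ge\frac14$, and the term $i=s$ is at most $4\kappa^2/\ell$. If $a_s>\frac12$, that term is at most $H(\frac12)^2\le(2\int_0^{1/2}H)^2\le4\kappa^2/\ell$. Finally, $\int_ZH^2\le|Z|\le\kappa^2/\ell$.

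The bracket in (3.4) is therefore at most $\kappa^2(s-1)(1+5/\ell)$, and (3.1) completes the proof. □

The matching upper bound uses Maurey's sampling argument [18], with a modification that enforces the constraint.

**Lemma 3.4** *For $s\ge2$ and $\delta,\epsilon\in(0,1)$,*

$$R_s(\delta)^2\le\delta^2\left[\frac{L+2}{(1-\epsilon)^4}+\frac{12}{\epsilon^4}\right].$$

*Proof* Write $\zeta_*$ and $h_*$ for the functions associated with $x_*$. If $h_*=0$, then $x_*=x_K$ is on the path, so suppose otherwise. We construct a random $s$-spline that always has a small residual and is feasible on average.

Take the non-increasing rearrangement of $|h_*|$, replace it on $[0,\delta^2]$ by its average there, and call the result $H$. This is a non-increasing step function with $\|H\|\le\delta$. With $\eta_*(u)=\int_0^uH$, we have

$$\eta_*(u)\le\delta\sqrt u,\qquad\zeta_*(u)\ge u-\eta_*(u)\qquad(u\ge\delta^2).\tag{3.5}$$

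Write $H$ as a finite sum $\sum\omega_i\chi_i$, where $\omega_i>0$ and $\chi_i=y_i^{-1/2}\mathbf 1_{[0,y_i]}$. Then

$$W:=\sum\omega_i=\int\frac{H(u)}{2\sqrt u}\,du.$$

On $[0,\delta^2]$, where $H$ is constant, the weight $1/(2\sqrt u)$ may be replaced by its average $1/\delta$. The Cauchy–Schwarz inequality then gives $W^2\le\delta^2(1+\ell/2)$.

Draw $s-1$ of the functions $W\chi_i$ independently, with probabilities $\omega_i/W$, and let $f$ be their mean. Since $\|\chi_i\|=1$,

$$\mathbb Ef=H,\qquad\mathbb E\|f\|^2\le\delta^2+\frac{W^2}{s-1}\le(L+2)\delta^2.$$

Set

$$\rho=\delta\max\left(\frac{\sqrt{L+2}}{(1-\epsilon)^2},\frac2{\epsilon^2}\right),\qquad a_0=\frac{4\delta^2}{\epsilon^2}.$$

Then $u_K\le a_0\le\rho^2$. It suffices to find a feasible $x\in\Sigma_s$ with $\|r(x)\|^2\le\rho^2+2a_0$. We may assume $\rho<1$, since otherwise $x=0$ will do.

Reweight the law of $f$ by $\|f\|/\mathbb E\|f\|$, and put $\eta(u)=\rho\|f\|^{-1}\int_0^uf$. This function is concave and piecewise linear, with at most $s-1$ breakpoints and $\|\eta'\|=\rho$. Its mean under the new law is $\rho\eta_*$ divided by the original mean of $\|f\|$. Hence

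$$\mathbb E\eta(u)\ge(1-\epsilon)^{-2}\eta_*(u).\tag{3.6}$$

Using an independent choice between two alternatives, define

$$\zeta(u)=\begin{cases}(u-\rho^2)_+&\text{with probability }\epsilon,\\(u-a_0-\eta(u))_+&\text{with probability }1-\epsilon.\end{cases}$$

The first alternative has $\int(1-\zeta')^2=\rho^2$. In the second, convexity shows that $\zeta$ vanishes precisely on an interval $[0,a_1]$, with $a_1\ge a_0$ and $\eta(a_1)\ge a_1-a_0$. So $\zeta$ is an $s$-spline. Moreover, $\int_0^{a_1}(\eta')^2\ge2\eta(a_1)-a_1\ge a_1-2a_0$, and thus

$$\int(1-\zeta')^2=a_1+\int_{a_1}^1(\eta')^2\le\rho^2+2a_0.$$

We claim that $\mathbb E\zeta(u)^2\le\zeta_*(u)^2$ for all $u$. For $u\le a_0$ the left-hand side is zero. For $u>a_0$, (3.5) gives $\zeta_*^2\ge2u\zeta_*-u^2\ge u^2-2u\eta_*$, so it is enough to show

$$\mathbb E\big[u^2-\zeta(u)^2\big]\ge2u\eta_*(u).$$

Both alternatives contribute non-negatively to this expectation. If $a_0<u\le\rho^2/\epsilon^2$, the first contributes at least

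$$\epsilon u\min(u,\rho^2)\ge2u\delta\sqrt u\ge2u\eta_*(u),$$

because $\epsilon\sqrt u\ge2\delta$ and $\epsilon^2\rho\ge2\delta$. If $u>\rho^2/\epsilon^2$, then $\eta(u)\le\rho\sqrt u\le\epsilon u$. The second alternative then contributes at least

$$(1-\epsilon)\,\mathbb E\big[u^2-(u-\eta(u))^2\big]\ge2(1-\epsilon)^2u\,\mathbb E\eta(u)\ge2u\eta_*(u),$$

by (3.6). This proves the claim.

Integrating against $\mu$ gives $\mathbb E\int\zeta^2d\mu\le\|x_*\|^2\le\Delta^2$. By (2.1), some outcome supplies the required vector. □

**Theorem 3.5** *For $s\ge2$ and $0<\delta<1$, the quantity $R_s(\delta)^2$ lies between two absolute positive multiples of $(1+L)\delta^2$. Moreover,*

$$R_s(\delta)^2=(1+o(1))\,\frac{\delta^2\ln(1/\delta)}{2(s-1)}\qquad\text{as}\quad\frac{\ln(1/\delta)}{s-1}\to\infty.$$

*Both statements hold, uniformly in $t$, when $\Sigma_s$ is replaced by $\Sigma_{s,t}$.*

*Proof* The asymptotic formula follows from Lemma 3.3 and from Lemma 3.4 with $\epsilon=L^{-1/5}$. For the first statement, the upper bound is Lemma 3.4 with $\epsilon=\frac12$. The lower bound follows from Lemma 3.3 when $L$ is large. When $L$ is bounded, any problem with optimal residual $\delta$ suffices. □

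Thus, to guarantee a sufficiently large fixed multiple of the optimal residual, a number of points of order $\ln(1/\delta)$ is both necessary and sufficient as $\delta\to0$.

## 4 Approximating the regularised solutions

### 4.1 One point and the L-curve

The unbounded ratios of Sect. 3 disappear once the norm may exceed its target. For $1<\phi<2$, let

$$\tau(\phi)=\frac{\phi}{2\sqrt{\phi-1}}.$$

This function decreases from $\infty$ to $1$, and $\tau(\frac54)=\frac54$.

**Theorem 4.1** *For all $A$, $b$, $z$ and $\phi\in(1,2)$, some point $x$ of the LSQR path satisfies*

$$\|x\|\le\phi\|z\|,\qquad\|r(x)\|\le\tau(\phi)\|r(z)\|.$$

*If $z\in\mathcal K_k$, then $x$ may be taken on the first $k$ segments. Neither factor can be reduced with the other fixed, even if $x$ ranges over $\Sigma_1$.*

*Proof* We may assume $z\in\mathcal K$. Let $\delta=\|r(z)\|$, $\tau=\tau(\phi)$ and $a=\min(1,\tau^2\delta^2)$. If $z\in\mathcal K_k$, then $a\ge u_k$. Since $(\phi-1)u+\tau^2\delta^2\ge\phi\delta\sqrt u$, we have $(u-a)_+\le\phi(u-\delta\sqrt u)_+$ on $[0,1]$. By (2.1) and (2.2), $x[a]$ satisfies both bounds.

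For sharpness, put

$$T=\frac{\tau^2}{\phi-1},\qquad\Phi(\alpha)=\phi\,\frac{(T-\alpha)_+}{T-\tau^2}.$$

For small $\delta$, apply Lemma 2.4 with $w=T\delta^2$, noting that $\phi(w-\delta\sqrt w)=(T-\tau^2)\delta^2$. Take $K\ge\delta^{-3}$ so large that $\|z\|\le(1+\delta)(w-\delta\sqrt w)$.

Fix $M$, and let $x\in\Sigma_1$ have $\alpha:=\|r(x)\|^2/\delta^2\le M$. The second inequality in (2.5) forces $a\le(\alpha+\delta)\delta^2$ and $c=1+O(\delta)$. The first then gives

$$\|x\|/\|z\|\ge\Phi(\alpha)-O(\delta),\tag{4.1}$$

uniformly for $\alpha\le M$. Since $\Phi(\tau^2)=\phi$ and $\Phi$ is strictly decreasing on $[0,T]$, letting $\delta\to0$ proves the last claim. □

Taking $z=x(\lambda)$ shows that the L-curve of the LSQR path always comes within a factor $5/4$, in both coordinates, of every point on the Tikhonov L-curve.

**Corollary 4.2** *Let $\phi\in(1,2)$ be the unique root of $\tau(\phi)^q=\phi^p$. For each $k\le K$, the first $k$ segments of the path contain a point $x$ with $F(x)\le\phi^p\min_{\mathcal K_k}F$. In particular $C_1(p,q)\le\phi^p$, with equality when $q=2$.*

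*Proof* For the upper bound, apply Theorem 4.1 to the minimizer over $\mathcal K_k$.

Let $q=2$. Choose $\omega\in(0,1)$ so that the convex function $\omega\alpha+(1-\omega)\Phi(\alpha)^p$ is stationary at $\alpha=\tau^2$. Its minimum is then $\phi^p$. In the preceding example, choose $\sigma$ so that the residual term of $F(z)$ is the fraction $\omega$ of $F(z)$. For $x\in\Sigma_1$,

$$F(x)/F(z)=\omega\alpha+(1-\omega)(\|x\|/\|z\|)^p.$$

This exceeds $\phi^p$ if $\alpha>\phi^p/\omega$. Otherwise it is at least $\phi^p-O(\delta)$, by (4.1). Since $\min F\le F(z)$, the result follows. □

For example,

$$C_1(2,2)=\frac{25}{16},\qquad C_1(3,2)=\frac{7+5\sqrt2}8\approx1.759,\qquad C_1(2,1)<1.392.$$

### 4.2 Many points

Fix $p$ and $q$, and let $x_*$ minimize $F$, with residual $r_*$ and associated functions $\zeta_*$ and $h_*$. If $r_*=0$, then $x_*=x_K$ is on the path. Otherwise $x_*=x(\lambda)$, where

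$$\lambda=\sigma\|r_*\|^{2-q}\|x_*\|^{p-2}.\tag{4.2}$$

Lemma 2.2 then gives

$$F(x_*)=\|r_*\|^{q-2}\Psi,\qquad\Psi=\int\psi(h_*),\qquad\psi(h)=\frac hp+\Big(\frac1q-\frac1p\Big)h^2.\tag{4.3}$$

Let $G(h)=\int_0^h\psi^{-1/2}$ and $\Lambda=G(1)$. Direct integration shows that the constant (1.4) is $\Gamma(p,q)=\Lambda^2/24$.

We shall reduce the problem to quantising the values of $h_*$. Using equally spaced levels of a function such as $G$ is the idea of companding [3].

**Lemma 4.3** *As $s\to\infty$, $\;C_s(p,q)\le1+(1+o(1))\Lambda^2/(24s^2)$.*

*Proof* Assume $r_*\ne0$, and let $s$ be large. All estimates below are uniform in $A$, $b$ and $\sigma$. Put $\epsilon=s^{-1/2}$ and $\epsilon_0=s^{-3}$.

By geometric grading at both ends, divide $[\epsilon_0,1-\epsilon_0]$ into $O(s^{1/2}\ln s)$ intervals whose endpoints $\alpha<\beta$ satisfy

$$\beta-\alpha\le\epsilon\min(\alpha,1-\beta).\tag{4.4}$$

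Subdivide further at the points where $G(h)\in(\mathbb Z+\theta)\Lambda/M$, with $\theta\in[0,1)$ to be chosen. Add the bottom interval $[0,\epsilon_0)$. We may choose the integer $M=s-o(s)$ so that this partitions $[0,1-\epsilon_0]$ into at most $s$ *bins*.

As $h_*$ is monotone, it exceeds $1-\epsilon_0$ on an initial interval with right endpoint $a_0\ge u_K$. The preimages of the bins divide $[a_0,1]$ into at most $s$ intervals. Obtain $\hat\zeta$ from $\zeta_*$ by replacing it with its chord on each of these intervals. Put $d=\hat\zeta-\zeta_*$ and $D=\int(d')^2$. On each interval, $d'$ is $h_*$ minus its mean, so

$$\int h_*d'=D,\qquad\int(1-\hat\zeta')^2=\|r_*\|^2-D.\tag{4.5}$$

We first estimate $D$. The mean is the best constant approximation, so we may replace it by any representative $y$ of the bin. For the bottom bin take $y=0$, which contributes at most $p\epsilon_0\Psi$.

The image under $G$ of any other bin lies in one lattice interval of length $\Lambda/M$. Choose $y$ in the closure of the bin with $G(y)$ nearest to the midpoint of that lattice interval. For $h$ in the bin, (4.4) gives

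$$(h-y)^2\le(1+\epsilon)^2\psi(h)\,\pi_\theta(h)^2,$$

where $\pi_\theta(h)$ is the distance from $G(h)$ to the midpoint. For fixed $h$, the mean of $\pi_\theta(h)^2$ over $\theta$ is $\Lambda^2/(12M^2)$. Hence some $\theta$ gives

$$D\le(1+o(1))\frac{\Lambda^2}{12s^2}\Psi.\tag{4.6}$$

Also, $(h-y)^2\le\epsilon^2h(1-h)$ in every bin, so Lemma 2.2 gives

$$D\le\epsilon^2\lambda\|x_*\|^2.\tag{4.7}$$

Next we estimate the norm. Summation by parts in (2.3) gives $\lambda\int\zeta_*d\,d\mu=\int h_*d'=D$. Let $I$ be one of our intervals, with left endpoint $a$ and bin endpoints $\alpha<\beta$. For $u\in I$ we have $\zeta_*(u)\ge(1-\beta)(u-a)$, so

$$d(u)^2\le(u-a)\int_I(d')^2\le\frac{\zeta_*(u)}{1-\beta}\int_I(d')^2.$$

The function $d$ vanishes at the endpoints of $I$. By (2.3), the integral of $\lambda\zeta_*\,d\mu$ over the interior of $I$ is at most $\beta-\alpha$. Every bin has $(\beta-\alpha)/(1-\beta)\le\epsilon$. Therefore $\lambda\int d^2d\mu\le\epsilon D$, and

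$$\int\hat\zeta^2d\mu\le\|x_*\|^2+(2+\epsilon)D/\lambda.\tag{4.8}$$

Now $\zeta=(\hat\zeta-\hat\zeta(a_0))_+$ is an $s$-spline with $0\le\zeta\le\hat\zeta$. Its vector $x\in\Sigma_s$ has $\|x\|^2$ bounded by (4.8). By (2.1) and (4.5),

$$\|r(x)\|^2\le\|r_*\|^2-D+\int_0^{a_0}(1-h_*^2)\le(1+3\epsilon_0)\|r_*\|^2-D.$$

Since $q\le2$, concavity bounds the change in the residual term of $F$ by $\frac12\|r_*\|^{q-2}(3\epsilon_0\|r_*\|^2-D)$. By (4.2), (4.7) and (4.8), the penalty increases by at most $(1+o(1))\|r_*\|^{q-2}D$. Using (4.3) and $\|r_*\|^2\le2\Psi$, we obtain

$$\frac{F(x)}{F(x_*)}-1\le\Big(\frac12+o(1)\Big)\frac D\Psi+3\epsilon_0.$$

The result follows from (4.6). □

For the converse we use the one-dimensional quantisation theorem [10, Theorem 6.2]. It states that, for a probability density $\varrho$ of bounded support,

$$Q_k:=\inf_{y_1,\dots,y_k}\int_{\mathbb R}\min_i(h-y_i)^2\varrho(h)\,dh\sim\frac1{12k^2}\left(\int_{\mathbb R}\varrho^{1/3}\right)^3\qquad(k\to\infty).\tag{4.9}$$

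**Lemma 4.4** *Let $\Gamma'<\Lambda^2/24$. For all sufficiently large $s$ and all $t\ge0$, there is a problem (1.3) with $F(x)\ge(1+\Gamma'/s^2)F(x_*)$ for every $x\in\Sigma_{s,t}$.*

*Proof* Fix $\epsilon\in(0,\frac12)$ so that $\Lambda_\epsilon=\int_\epsilon^{1-\epsilon}\psi^{-1/2}$ satisfies $\Lambda_\epsilon^2/24>\Gamma'$. Let $\varrho=\gamma\psi^{-3/2}$ on $[\epsilon,1-\epsilon]$, where $\gamma$ makes $\varrho$ a probability density. Let $H$ be the decreasing function that carries Lebesgue measure on $[0,1]$ to this distribution. It is strictly decreasing and Lipschitz, and

$$\int\psi(H)=\gamma\Lambda_\epsilon,\qquad Q_{s+1}\sim\frac{\gamma\Lambda_\epsilon^3}{12s^2}.\tag{4.10}$$

Apply Lemma 2.5 with $K=s^3(s+2t)$, and use (4.2) to choose $\sigma$ so that $x_*=x(1)$. Then $\|r_*\|\ge\epsilon$, $\|x_*\|\le\frac12$ and $\Psi\le1$. Also $\Psi\to\gamma\Lambda_\epsilon$ as $s\to\infty$.

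Let $x\in\Sigma_{s,t}$ and $r=r(x)$. The first term of $F$ is convex in $\|r\|$, and the second is convex in $\|x\|^2$. Their tangent bounds, together with $x_*^T(x-x_*)=r_*^T(r_*-r)$, give

$$\Psi\left(\frac{F(x)}{F(x_*)}-1\right)\ge\|r_*\|\|r\|-r_*^Tr+\tfrac12\|x-x_*\|^2.\tag{4.11}$$

We may assume $F(x)\le(1+1/s)F(x_*)$. Then $\|x-x_*\|^2\le2/s$, so $r_*^Tr=\|r_*\|^2+O(s^{-1/2})$ and $\|r\|\ge(1-o(1))\|r_*\|$.

Let $\vartheta$ be the angle between $r$ and $r_*$. Since $1-\cos\vartheta\ge\frac12\sin^2\vartheta$, the right-hand side of (4.11) is at least

$$\big(\tfrac12-o(1)\big)\|r_*\|^2\sin^2\vartheta=\big(\tfrac12-o(1)\big)\min_{c\in\mathbb R}\|H_K-ch_x\|^2.$$

By (2.6), $ch_x$ takes at most $s+1$ values outside a set $Z$ of length at most $s^{-3}$. Moving these values to their nearest points $y_i\in[0,1]$ does not increase their distances from $H_K$. As $H_K-H=O(1/K)$ uniformly,

$$\|H_K-ch_x\|^2\ge\int_{[0,1]\setminus Z}\min_i(H_K-y_i)^2\ge Q_{s+1}-O(s^{-3}).$$

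With (4.10) and (4.11), this gives $F(x)/F(x_*)-1\ge(1-o(1))\Lambda_\epsilon^2/(24s^2)$, uniformly in $x$ and $t$. □

**Theorem 4.5** *For fixed $1\le q\le2\le p$,*

$$\lim_{s\to\infty}s^2\big(C_s(p,q)-1\big)=\Gamma(p,q).$$

*The same limit holds, uniformly in $t$, when $\Sigma_s$ is replaced by $\Sigma_{s,t}$.*

*Proof* Combine Lemmas 4.3 and 4.4, noting that $\Sigma_s\subseteq\Sigma_{s,t}$. □

For cubic regularisation, $\Gamma(3,2)\approx0.434$. For Nesterov's model, $\Gamma(2,1)=\frac13\ln^2(1+\sqrt2)\approx0.259$.

## 5 Comments and conclusions

The worst-case value of the second pass in [5] depends on the problem. For the penalised problems, it improves the objective over the best point of the path by at most the factor in Corollary 4.2. That point can be tracked with one extra vector, since the norms along each segment follow from the scalar recurrences of [5, Sect. 2.3.1]. For the trust-region problem, the second pass can reduce the residual by an unbounded factor, even against the best combination of any fixed number of path points and Golub–Kahan vectors.

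Our lower bounds restrict the vectors from which the answer is formed. They do not count matrix-vector products, for which see [4]. Nor do they apply to methods that accumulate other vectors, such as multi-shift iterations [8, 9], compressed Lanczos bases [6] or extended Krylov spaces [1]. They do show that such other vectors are needed if one wishes to beat the rates of Theorems 3.5 and 4.5 on all data.

We have not determined $C_1(p,q)$ for $q<2$, or the effect of a bound on the condition number. The upper bounds for $s\ge2$ choose their points using the solution, and we do not claim that the same constants can be reached by choosing them during a single pass.
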